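\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof that Natural Analysts Generalize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zrnic and Hardt showed that progressive and conservative analysts can ask many adaptive statistical queries with little overfitting. Their proof passes through three truncated analysts, the composition theory of differential privacy, and a transfer theorem. We give a direct proof of their bounds. For progressive analysts, we move a single answer by one rounding step and count states. For conservative analysts, we exchange a single sample with a fresh one and apply Jensen's inequality on the failure event. Beyond elementary probability, the proof uses only Hoeffding's inequality.
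\end{abstract}

\section{Introduction}

An analyst who chooses each query after seeing earlier answers can overfit a data set. With $n$ samples, $t$ queries fixed in advance can be answered with error $O(\sqrt{\log(t)/n})$. For adaptive queries, noise addition gives $\tilde O(t^{1/4}/\sqrt n)$ \cite{DFHPRRa,BNSSSU}. A recent and more elaborate mechanism improves this rate \cite{GLLMWYZ}, but the dependence on $t$ remains polynomial.

Zrnic and Hardt \cite{ZH} recover a logarithmic dependence by restricting the analyst. They model the analyst as a dynamical system that discounts either old answers (a \emph{progressive} analyst) or new ones (a \emph{conservative} analyst, of type A or B). Their main result is a generalization bound for each class. In each case they construct a truncated analyst, analyze it, and compare it with the real one. The conservative cases also draw on the privacy of the Gaussian mechanism, post-processing, two composition theorems, and the transfer theorem of Bassily et al.~\cite{BNSSSU}.

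The simplest route we know in the literature keeps this structure and uses the proof of the transfer theorem due to Jung et al.~\cite{JLNRSS}. One establishes privacy and sample accuracy, shows that answers are near their posterior means, shows that posterior means are near population means, and balances the resulting failure probabilities.

\subsection{Our Contributions}

We prove all three bounds from first principles. Below, $d_q$ is the dimension of the queries, and $K$ is the depth parameter that \cite{ZH} assigns to each class.

\paragraph{Progressive analysts.}
The first bound needs no lemma.

\begin{informal}[Progressive analysts, informal]
Rounded empirical answers to $t$ queries of a progressive analyst have error $\tilde O\big(\sqrt{(Kd_q+\log t)/n}\big)$.
\end{informal}

This implies the bound $\tilde O(\sqrt{Kd_q\log(t)/n})$ of \cite{ZH}. The proof also gives a smaller depth than theirs.

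\paragraph{Conservative analysts.}
Both types follow from one lemma, which we prove in full.

\begin{informal}[Conservative analysts, informal]
An efficient mechanism answers $t$ queries of a conservative analyst, of either type, with error $\tilde O\big((Kd_q\log t)^{1/4}/\sqrt n+\sqrt{\log(t)/n}\big)$.
\end{informal}

The first term is the bound of \cite{ZH}. The second is the error already incurred by non-adaptive queries. It is not displayed in \cite{ZH}, but no mechanism can avoid it (Section~\ref{sec:limits}).

\subsection{Proof Technique Overview}

States lie on a grid, so a perturbation that moves a state by less than the grid spacing does not move it at all. We apply this to one coordinate of one answer. It shows that a progressive analyst ignores old answers and that a type A analyst ignores late ones. No auxiliary analyst or bound on the size of the state is needed. For progressive analysts we finish, as \cite{ZH} do, with the description-length argument of Dwork et al.~\cite{DFHPRRb}. The principle that contraction limits memory is taken from \cite{ZH,MH}, and for type B we keep the common-noise restart of \cite{ZH}.

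The main saving is in the analysis of noise. Let $F$ be the event that an answer is too large by more than $\epsilon$. Exchanging one sample with a fresh one gives
\[
\epsilon<\EE[\,\text{noise}+\max\{\ell,0\}\mid F\,],
\]
where $\ell$ is the log-likelihood ratio of the exchange. Conditioning on $F$ can make these light-tailed variables large only if $F$ is very unlikely, and this completes the argument. There are no privacy parameters to compose or convert, and no posterior distribution to analyze.

The ingredients have precedents. Exchanging a sample is the standard way to bound expected bias \cite{BE,BNSSSU}. Jung et al.~\cite{JLNRSS} bound the error of the answer directly and argue on a bad set of transcripts; our inequality merges their two steps. Shenfeld and Ligett \cite{SL} express bias through a likelihood ratio. The variable $\ell$ is the privacy loss, whose exponential moments are the basis of concentrated differential privacy \cite{DR,BS}. Noise with lighter than Gaussian tails was used by Bun et al.~\cite{BDRS} and, for adaptive data analysis, by Dagan and Kur \cite{DK}. We use such noise to keep the exponent $1/4$ on $\log t$.

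\section{The Dynamical Model}

\subsection{Problem Setting}

The data set $S=(X_1,\dots,X_n)$ consists of i.i.d.\ draws from a distribution $\Pp$ on $\mathcal D$. A query is a function $q:\mathcal D\to[0,1]^{d_q}$, with empirical mean $q(S)$ and population mean $q(\Pp)$. Starting from a fixed state $h_1$, the analyst evolves by
\[
q_i=f_i(h_i),\qquad h_{i+1}=\psi_{i+1}(h_i,a_i),
\]
where $a_i\in\A\subseteq\R^{d_q}$ is the answer to $q_i$ and $\psi_i:\HH\times\A\to\HH$. All maps are measurable. The \emph{generalization error} after $t$ rounds is $\max_{i\le t}\|a_i-q_i(\Pp)\|_\infty$.

As in \cite{ZH}, $\|\cdot\|$ is a fixed $\ell_p$-norm, $C_\one=\|(1,\dots,1)\|\ge1$ is the norm of the all-ones vector in $\R^{d_q}$, and $0\in\HH\subseteq\Delta\mathbb Z^d$. We use the grid only through the fact that
\begin{equation}\label{eq:sep}
h,h'\in\HH,\quad \|h-h'\|<\Delta\quad\Longrightarrow\quad h=h'.
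\end{equation}
Throughout, $n,t\ge2$, $\lambda\in(0,1)$ and $\delta\in(0,1/2]$. A depth parameter $K$ smaller than $1$ is read as $1$. We write $G_N=\{0,1/N,\dots,1\}^{d_q}$ and, unless stated otherwise,
\[
u=\log(2td_q/\delta).
\]
Hoeffding's inequality \cite{H} states that $\PP(|\phi(S)-\phi(\Pp)|>\epsilon)\le2e^{-2n\epsilon^2}$ for every fixed $\phi:\mathcal D\to[0,1]$.

\subsection{The Role of the Answer Set}

In all three classes, $\psi_i$ is continuous in the answer. Together with \eqref{eq:sep}, this has a strong consequence when the answers range over a continuum.

\begin{proposition}\label{prop:cube}
Suppose that $\A\supseteq[0,1]^{d_q}$ and that every $\psi_i(h,\cdot)$ is continuous. Then the empirical answers have generalization error at most $\sqrt{u/(2n)}$ with probability at least $1-\delta$.
\end{proposition}

Indeed, a continuous map from the cube to a discrete set is constant. The queries are therefore fixed in advance, and Hoeffding's inequality applies to their $td_q$ coordinates.

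For such answer sets this already proves all three bounds. None of the proofs below uses Proposition~\ref{prop:cube}. They require the Lipschitz conditions only on rounded answers, and replace linearity by a weaker property, so they also cover analysts that do adapt.

\section{Progressive Analysts: Generalization via Counting}

\begin{definition}[Progressive analyst \cite{ZH}]
An analyst is \emph{$\lambda$-progressive}, with constant $L$, if for all $i$, all $h,h'\in\HH$ and all $a,a'\in\A$,
\[
\|\psi_i(h,a)-\psi_i(h',a)\|\le\lambda\|h-h'\|,\qquad
\|\psi_i(h,a)-\psi_i(h,a')\|\le L\|a-a'\|.
\]
\end{definition}

\begin{theorem}\label{thm:prog}
Answer a $\lambda$-progressive analyst by rounding $q_i(S)$ to the nearest point of $G_N\subseteq\A$. Let $k\ge0$ be the least integer with $\lambda^kL<N\Delta$. With probability at least $1-\delta$, the generalization error is at most
\[
\frac1{2N}+\sqrt{\frac{kd_q\log(N+1)+u}{2n}}.
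\]
\end{theorem}

If $k\ge1$, then $\lambda^{k-1}L\ge\Delta$, and hence
\[
k\le\frac{\log\frac{L}{\lambda\Delta}}{\log(1/\lambda)}
\le K(\lambda):=\frac{\log\frac{LC_\one}{(1-\lambda)\lambda\Delta}}{\log(1/\lambda)}.
\]
Taking $N=n$, or any larger polynomial in $n$, gives the bound $\tilde O(\sqrt{K(\lambda)d_q\log(t)/n})$ of \cite[Theorem~1]{ZH}.

\section{Conservative Analysts, Type A: Generalization via Noise}

\begin{definition}[Conservative analyst, type A \cite{ZH}]
An analyst is \emph{type A $\eta_i$-conservative} if $\eta_i\downarrow0$ and, for all $i$, all $h\in\HH$ and all $a,a'\in\A$,
\[
\|\psi_i(h,a)-\psi_i(h,a')\|\le\eta_i\|a-a'\|.
\]
\end{definition}

That $\eta_i$ is non-increasing is assumed in the proofs of \cite{ZH}; we have moved it into the definition.

\subsection{The Mechanism}

Let $g$ be the probability density on $\R$ proportional to $e^{-\cosh z}$. Since $\cosh z\ge1+z^2/2$, it can be sampled by rejection from a standard Gaussian in $O(1)$ expected trials. For an integer $k\ge1$ and a real $u\ge1$, the mechanism $M_{k,u}$ returns
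\[
q_i(S)+\sigma\xi_i,\qquad\text{where}\quad \sigma=\frac{(mu)^{1/4}}{\sqrt n},\quad m=kd_q+u,
\]
and the coordinates of all the $\xi_i$ are independent draws from $g$.

\begin{lemma}\label{lem:main}
There is an absolute constant $C$ with the following property. If an arbitrary adaptive analyst interacts with $M_{k,u}$ for at most $k+1$ rounds, then the last query $q$ and its answer $a$ satisfy
\[
\PP\big(\|a-q(\Pp)\|_\infty>C\sigma\log(2u)\big)\le2d_qe^{-u}.
\]
\end{lemma}

\subsection{Generalization}

Each query of a type A analyst can be viewed as the last query of a short interaction, which gives the following bound.

\begin{theorem}\label{thm:A}
Let $K=\min\{i:\eta_i\le\Delta/C_\one\}$. Answer a type A $\eta_i$-conservative analyst by rounding the output of $M_{K,u}$ to the nearest point of $G_n\subseteq\A$. With probability at least $1-\delta$, the generalization error is
\begin{equation}\label{eq:rate}
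O\left(\frac{(Kd_qu)^{1/4}+\sqrt u}{\sqrt n}\,\log(2u)\right).
\end{equation}
\end{theorem}

\subsection{Limitations}\label{sec:limits}

The bound in \cite[Theorems~2 and~3]{ZH} is written $\tilde O((Kd_q\log t)^{1/4}/\sqrt n)$. If $\tilde O$ may hide powers of $\log t$, then \eqref{eq:rate} gives this bound for all parameters. If it may not, then \eqref{eq:rate} gives it whenever $\log t=\tilde O(Kd_q)$, because $\log(2u)\le\log(2n)$ unless the bound is trivial. Outside that range the term $\sqrt{\log(t)/n}$ must be added, as the following standard lower bound shows.

\begin{proposition}\label{prop:lower}
Let $t\ge16$. There is an analyst with constant state for which any mechanism that achieves error at most $\epsilon$ with probability at least $1/2$, for every $\Pp$, must have $\epsilon\ge\min\{\frac16,\frac1{12}\sqrt{\log(t)/n}\}$.
\end{proposition}

An analyst whose state is always $0$ belongs to all three classes, for every value of their parameters.

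\section{Conservative Analysts, Type B: Generalization via Restarting}

\begin{definition}[Conservative analyst, type B \cite{ZH}]
An analyst is \emph{type B $\lambda$-conservative} if $\psi_i(h,a)=A_ih+B_ia$ with $\|A_i\|_{\mathrm{op}}\le1$, and
\[
\|\psi_i(h,q(S))-\psi_i(h',q'(S))\|\le\lambda\|h-h'\|
\]
for all $i$, $S$, $h$ and $h'$, where $q=f_{i-1}(h)$ and $q'=f_{i-1}(h')$.
\end{definition}

As in \cite{ZH}, answers now range over $\R^{d_q}$ and states have norm at most $D$. By linearity, a common noise vector $z$ cancels:
\begin{equation}\label{eq:common}
\|\psi_i(h,q(S)+z)-\psi_i(h',q'(S)+z)\|\le\lambda\|h-h'\|\qquad\text{for all }z\in\R^{d_q}.
\end{equation}
This is the only property of the dynamics that we need.

\begin{theorem}\label{thm:B}
Let $K=\log(D/(\lambda\Delta))/\log(1/\lambda)$. Use $M_{\lfloor K\rfloor,u}$ to answer a type B $\lambda$-conservative analyst, or any analyst satisfying \eqref{eq:common}. With probability at least $1-\delta$, the generalization error is bounded by \eqref{eq:rate}.
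\end{theorem}

\section{Beyond the Grid}

Theorems \ref{thm:prog}--\ref{thm:B} make up the main result. Zrnic and Hardt also extend the type B bound to continuous states when the matrices $B_i$ are definite \cite[Theorem~4]{ZH}. Lemma~\ref{lem:main} gives such an extension for all invertible $B_i$.

\begin{theorem}\label{thm:cts}
Consider a type B $\lambda$-conservative analyst with $\HH=\R^d$ and $d_q=d$. Suppose that all singular values of the $B_i$ are at least $\lambda_{\min}>0$, and let $D\ge C_\one\sum_{i\le t}\|B_i\|_{\mathrm{op}}$. Set
\[
K=\left\lceil\frac{\log(8D\sqrt{dn}/\lambda_{\min})}{\log(1/\lambda)}\right\rceil .
\]
For a suitable $u'=O(u)$, the generalization error of $M_{K,u'}$ is bounded by \eqref{eq:rate} with probability at least $1-\delta$.
\end{theorem}

For $D\ge1$ we have $\log(D/\lambda_{\min})\le2\log(D/\sqrt{\lambda_{\min}})$, so this depth is at most that of \cite{ZH}, up to logarithmic factors in $d$ and $n$.

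\section{Summary}

On a grid, each query of a natural analyst is determined by a few rounds of interaction. For progressive analysts it suffices to count the outcomes of those rounds. For conservative analysts, one exchange of samples and one exponential moment bound the error. These two arguments give the generalization bounds of \cite{ZH} without a composition theorem or a transfer theorem.

\appendix

\section{Progressive Analysts: Proofs}

\subsection{Proof of Theorem \ref{thm:prog}}

Regard $h_i$ as a function of an arbitrary sequence $a_1,\dots,a_{i-1}\in G_N$. Move one coordinate of $a_j$ by $1/N$ and keep the other answers fixed. Then $h_{j+1}$ moves by at most $L/N$, so $h_i$ moves by at most $\lambda^{i-j-1}L/N$. For $j<i-k$ this is less than $\Delta$, and by \eqref{eq:sep} the state $h_i$ does not move. Such steps connect $G_N$, so $h_i$ depends only on the last $k$ answers.

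Hence $q_i$ belongs to a list of at most $(N+1)^{kd_q}$ queries that does not depend on $S$. By Hoeffding's inequality, the probability that some query $q$ in one of the $t$ lists has $\|q(S)-q(\Pp)\|_\infty>\epsilon$ is at most $2td_q(N+1)^{kd_q}e^{-2n\epsilon^2}$. This equals $\delta$ when $\epsilon$ is the square root in the statement. Rounding adds at most $1/(2N)$. \qed

\section{Conservative Analysts, Type A: Proofs}

\subsection{Proof of Lemma \ref{lem:main}}

\paragraph{A moment bound.}
For $\xi\sim g$ and $v\in\R$, put
\[
w(\xi,v)=\log\frac{g(\xi)}{g(\xi+v)}=\sinh v\,\sinh\xi+(\cosh v-1)\cosh\xi.
\]
If $|v|\le1/4$, then $|w|\le2|v|\cosh\xi$, and by the symmetry of $g$ also $0\le\EE w\le v^2\,\EE\cosh\xi$. The inequality $e^x\le1+x+x^2e^{|x|}$ therefore gives
\begin{equation}\label{eq:mgf}
\EE e^{\theta w(\xi,v)}\le1+c\theta^2v^2\le e^{c\theta^2v^2}
\qquad\text{whenever }|\theta|\ge1\text{ and }|\theta v|\le\tfrac14,
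\end{equation}
with the absolute constant $c=5\,\EE[\cosh^2(\xi)\,e^{(\cosh\xi)/2}]<\infty$.

\paragraph{Exchanging one sample.}
Fix a coordinate $\phi$ of the last query. List the coordinates of the earlier queries in order, followed by $\phi$, as $\phi_1,\dots,\phi_r$. Then $r\le kd_q+1\le m$. In this proof $\xi_j$ denotes the scalar noise added to $\phi_j$, so the answers are $y_j=\phi_j(S)+\sigma\xi_j$, and $\phi_j$ is determined by $y_1,\dots,y_{j-1}$. Given $S$, the vector $y$ has density
\[
p_S(y)=\prod_{j\le r}\frac1\sigma\, g\Big(\frac{y_j-\phi_j(S)}\sigma\Big).
\]
Let $F=\{y_r-\phi(\Pp)>\epsilon\}$. We show that $\PP(F)\ge e^{-u}$ forces $\epsilon<C\sigma\log(2u)$. The lower tail follows on replacing $(\phi,\xi_r)$ by $(1-\phi,-\xi_r)$, and a union bound over coordinates then proves the lemma.

Let $S'$ be $S$ with $X_1$ replaced by an independent draw $X_0\sim\Pp$, and set
\[
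\ell=\log\frac{p_S(y)}{p_{S'}(y)}=\sum_{j\le r}w(\xi_j,v_j),
\qquad v_j=\frac{\phi_j(X_1)-\phi_j(X_0)}{n\sigma}.
\]
Both $F$ and $\phi$ are determined by $y$. Since $p_S$ is symmetric in the samples, $\EE[\one_F\,\phi(S)]=\EE[\one_F\,\phi(X_1)]$. Exchanging the names of $X_0$ and $X_1$ gives
\[
\EE[\one_F\,\phi(\Pp)]
=\EE\int_F\phi(X_0)\,p_S(y)\,dy
=\EE\int_F\phi(X_1)\,p_{S'}(y)\,dy
=\EE[\one_F\,\phi(X_1)e^{-\ell}].
\]
Subtract the two identities, and use $0\le\phi\le1$ and $1-e^{-\ell}\le\min\{1,\ell_+\}$, where $\ell_+=\max\{\ell,0\}$. We obtain
\begin{equation}\label{eq:key}
\epsilon<\EE[y_r-\phi(\Pp)\mid F]\le\sigma\,\EE[\xi_r\mid F]+\EE[\min\{1,\ell_+\}\mid F].
\end{equation}

\paragraph{Jensen's inequality.}
Since $\PP(F)\ge e^{-u}$, every random variable $Z\ge0$ satisfies
\begin{equation}\label{eq:jensen}
\EE[Z\mid F]\le\log\EE[e^Z\mid F]\le u+\log\EE e^Z.
\end{equation}
For the first term of \eqref{eq:key}, take $Z=e^{\xi_r}/4\le(\cosh\xi_r)/2$. Then $\EE e^Z\le c$, so
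\[
\EE[\xi_r\mid F]\le\log\EE[4Z\mid F]\le\log(4u+4\log c).
\]
The second term is at most $4\sigma$ if $\sigma>1/4$. Otherwise let $\theta=u/(4\sigma)\ge1$, so that
\[
|\theta v_j|\le\frac{u}{4n\sigma^2}=\frac14\sqrt{\frac um}\le\frac14.
\]
Each $v_j$ is determined by $X_0,\dots,X_n$ and $\xi_1,\dots,\xi_{j-1}$. Integrating out $\xi_r,\dots,\xi_1$ in turn and using \eqref{eq:mgf}, we get $\EE e^{\theta\ell}\le e^{cru/m}\le e^{cu}$. Now \eqref{eq:jensen} with $Z=\theta\ell_+$ yields
\[
\EE[\ell_+\mid F]\le\frac{u+\log(1+e^{cu})}{\theta}\le4(c+2)\sigma.
\]
In both cases \eqref{eq:key} gives $\epsilon<\sigma\log(4u+4\log c)+4(c+2)\sigma\le C\sigma\log(2u)$. \qed

\subsection{Proof of Theorem \ref{thm:A}}

For $j\ge K$, moving one coordinate of $a\in G_n$ by $1/n$ moves $\psi_j(h,a)$ by at most $\eta_j/n<\Delta$. By \eqref{eq:sep}, $\psi_j(h,\cdot)$ is constant on $G_n$. Thus $q_i$ is determined by the outputs of $M_{K,u}$ in the first $\min\{K,i-1\}$ rounds. These rounds, followed by round $i$, form an interaction of at most $K+1$ rounds.

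By Lemma~\ref{lem:main} and a union bound over $i$, all unrounded outputs have error at most $C\sigma\log(2u)$, except with probability $2td_qe^{-u}=\delta$. Since $q_i(\Pp)\in[0,1]^{d_q}$, rounding adds at most $1/(2n)\le\sigma$. Finally, $\sigma\le((Kd_qu)^{1/4}+\sqrt u)/\sqrt n$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Let $\mathcal D=\{0,1\}^t$, and let every coordinate of $q_i(x)$ equal $x_i$. Suppose $0<\epsilon<1/6$. Let $\Pp_0$ be uniform, and let $\Pp_j$ be the product distribution obtained by raising the mean of bit $j$ to $1/2+3\epsilon$. Draw $J$ uniformly from $\{1,\dots,t\}$ and $S$ from $\Pp_J^n$. If the error is at most $\epsilon$, the largest answer identifies $J$.

By Fano's inequality \cite{CT}, any estimate of $J$ from $S$ is correct with probability at most $(I(J;S)+\log2)/\log t$. Here $I(J;S)\le n\max_j\mathrm{KL}(\Pp_j\|\Pp_0)\le36n\epsilon^2$. Hence $36n\epsilon^2\ge\frac12\log t-\log2\ge\frac14\log t$. \qed

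\section{Conservative Analysts, Type B: Proofs}

\subsection{Proof of Theorem \ref{thm:B}}

Let $k=\lfloor K\rfloor$, so that $\lambda^kD<\Delta$. Lemma~\ref{lem:main} applies directly to each round $i\le k+1$. For larger $i$, start a second run in round $i-k$ from the state $0$, with the same data and the same noise vectors. By \eqref{eq:common}, the two states in round $i$ are within $\lambda^kD<\Delta$, so they are equal. Thus $(q_i,a_i)$ is the last query and answer of a run with $k+1$ rounds, and Lemma~\ref{lem:main} applies again. A union bound over $i$ finishes the proof. \qed

\section{Beyond the Grid: Proofs}

\subsection{Proof of Theorem \ref{thm:cts}}

Take $u'=2u+c$, with $c$ as in \eqref{eq:mgf}, and let $F_i$ be the event that the error in round $i$ exceeds $C\sigma\log(2u')$. It suffices to show that $\PP(F_i)\le\delta/t$. For $i\le K+1$ this follows from Lemma~\ref{lem:main}.

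For larger $i$, consider a second run with the same data and noise, in which the answer in each round $j<i-K$ is the pure noise $\sigma\xi_j$. Mark its states and events with primes. The state $h'_{i-K}$ is independent of $S$ and of the later noise. Conditioning on it, Lemma~\ref{lem:main} gives $\PP(F'_i)\le2de^{-u'}$.

By linearity and $\|A_j\|_{\mathrm{op}}\le1$, we have $\|h_{i-K}-h'_{i-K}\|\le C_\one\sum_j\|B_j\|_{\mathrm{op}}\le D$. By \eqref{eq:common}, $\|h_i-h'_i\|\le\lambda^KD$. Since $\sigma\ge1/\sqrt n$, the vector $v=B_i^{-1}(h_i-h'_i)/\sigma$ satisfies
\[
\|v\|_2\le\sqrt{dn}\,\lambda^KD/\lambda_{\min}\le1/8.
\]
The common noise cancels in $h_i-h_i'$, so $v$ depends only on $S$ and $\xi_1,\dots,\xi_{i-2}$. Replacing $\xi_{i-1}$ by $\xi_{i-1}+v$ in the second run turns $h'_i$ into $h_i$. A change of variables therefore gives
\[
\PP(F_i)=\EE[\one_{F'_i}R],\qquad R=\prod_{s=1}^d\frac{g(\xi_{i-1,s}-v_s)}{g(\xi_{i-1,s})}.
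\]
By \eqref{eq:mgf} with $\theta=-2$, we have $\EE R^2\le e^{c}$. The Cauchy--Schwarz inequality now gives $\PP(F_i)\le(2de^{c-u'})^{1/2}\le\delta/t$. \qed

\end{document}
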